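# Pathwise dual empirical maximisation with too many paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Belomestny, Hildebrand and Schoenmakers select a dual martingale for an optimal stopping problem by minimising the largest of $N$ simulated pathwise maxima. Their error bound gets worse when paths are added. We show that, for Brownian integrals discretised on $T$ dates, the method itself gets worse. For every basis that is small compared with the sample, the value of the linear program exceeds the true value by a multiple of $\sqrt{\log N/T}$. We find the best possible constant, which is the value of a control problem driven by the gamma of the option. For rich bases the value is consistent if and only if $\log N=o(T)$. The loss persists on fresh paths. For the American put and a rich Markovian basis, the selected martingale is farther from sure optimality than the best martingale in the same span, by a factor of order at least $\sqrt{\log N}$.

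**Keywords:** optimal stopping, dual martingale, empirical maximum, moderate deviations, transport inequality

**AMS Subject Classification:** 60G40, 65C05, 60F10.

## 1 Introduction

Let $W$ be a standard Brownian motion in $\mathbb R^d$ with augmented filtration $(\mathcal F_t)_{0\le t\le 1}$, and let $g:[0,1]\times\mathbb R^d\to[0,1]$ satisfy
$$|g(t,x)-g(s,y)|\le L\big(|x-y|+|t-s|^{1/2}\big).$$
Put $t_j=j/T$ and $Z_j=g(t_j,W_{t_j})$. The quantity to be computed is
$$Y^*_T=\max_\tau\mathbb E[Z_\tau],$$
where $\tau$ runs over the stopping times with values in $\{0,\dots,T\}$. Rounding up stopping times shows that $Y_T^*$ is within $O(T^{-1/2})$ of the value $Y^*$ of the continuous-time problem.

An *integrand* is a sequence $h=(h_0,\dots,h_{T-1})$ in which $h_j$ is an $\mathbb R^d$-valued Borel function of $W_{t_0},\dots,W_{t_j}$. It is *Markovian* if $h_j$ depends on $W_{t_j}$ only. Set
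$$M_j(h)=\sum_{i<j}h_i\cdot(W_{t_{i+1}}-W_{t_i}),\qquad \mathcal Z(h)=\max_{0\le j\le T}\big(Z_j-M_j(h)\big).\tag{1}$$
The dual approach of Rogers [17] and Haugh and Kogan [13] rests on the inequality $\mathbb E\mathcal Z(h)\ge Y_T^*$, valid for integrable $h$. Desai et al. [7] minimise the sample mean of the pathwise maximum over a linear space of martingales. One would also like this maximum to be nearly constant, as it is for the *surely optimal* martingales of [18]. This aim led to the variance penalty of [2] and the randomisation of [4].

Belomestny, Hildebrand and Schoenmakers [3] replace the sample mean by the sample maximum. For a linear space $\mathcal H$ of integrands of dimension $K\ge1$ and $N$ independent paths, their linear program is
$$\hat Y=\min_{h\in\mathcal H}\ \max_{n=1,\dots,N}\mathcal Z^{(n)}(h).\tag{2}$$
We write $\hat h$ for any minimiser and note that $0\le\hat Y\le1$. The martingales (1) with Markovian $h$ are those of [3, (23)], with basis functions held constant between dates.

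The error bound in [3, Theorem 3.1] is proportional to $NK^{-\rho}$, where $\rho$ measures the approximation power of the basis. It therefore puts a ceiling on the number of paths. We ask whether the method really has such a ceiling, where it lies, and what additional paths cost.

For the martingales (1) the answers are governed by
$$\kappa=\frac{\log N}{T}.$$
If $\kappa\to0$ and $\log(KT)=o(\log N)$, the smallest bias that any basis can achieve is
$$\hat Y-Y^*\sim\Lambda_0\sqrt\kappa ,$$
with $\Lambda_0$ given in (9) below. The ceiling is exactly $\log N=o(T)$. We also determine, for rich Markovian bases, the order of the out-of-sample error $\Delta(\hat h)$, where
$$\Delta(h)=\mathbb E\min\{1,|\mathcal Z(h)-Y^*|\}$$
and the expectation is over a fresh path. For the American put this order is $\sqrt{\log N/T}$, although the same space contains an integrand with $\Delta=O(T^{-1/2})$. The loss appears already for $N$ polynomial in $T$.

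The closest earlier results concern hedging. Obłój and Wiesel [16] show that superhedging on a sample consistently estimates the superhedging price when the number of periods is fixed. Cohen and Dolinsky [6] and Dolinsky and Zhang [9] study exponential hedging of European claims with risk aversion proportional to $T$, and obtain a volatility control problem in the limit. Dolinsky [8] treats the discretised delta hedge on the same scale. These works do not cover (2), where early exercise is allowed, $N$ and $T$ grow together, and the volatility budget turns out to bind path by path.

We use several known ideas. Changing Gaussian variances to obtain lower bounds is the method of [6, 9]. Coupling a martingale to Brownian motion by Talagrand's inequality [20], step by step, is due to Föllmer [10]. The Markovian projection in Lemma 2.2 is a discrete form of Gyöngy's construction [12]. Linearisation around a unique optimal stopping time appears in Bartl and Wiesel [1], and related sensitivities under a martingale constraint appear in Jiang and Obłój [14].

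Section 2 relates (2) to a population problem and dualises it. Section 3 contains the main results, and Section 4 applies them to the put. The longer proofs are in the Appendix.

## 2 Tail means of the pathwise maximum

Write $p(a,h)=\mathbb P(\mathcal Z(h)>a)$. The first lemma reduces (2) to quantile hedging in the spirit of [11].

**Lemma 2.1** *For fixed $a$ and $h\in\mathcal H$ we have $\mathbb P(\hat Y>a)\le Np(a,h)$. Conversely, with probability at least $1-1/N$,*
$$p(\hat Y,\hat h)\le\frac{2(K+2)\log_2\big(2N(T+1)+1\big)}{N}.\tag{3}$$

**Proof.** The first claim is a union bound. On $2N$ given paths, membership in the sets $\{\mathcal Z(h)>a\}$ is determined by the signs of $2N(T+1)$ affine functions of $(a,h)$. By Sauer's lemma there are at most $s=(2N(T+1)+1)^{K+1}$ patterns. The $\varepsilon$-net theorem [5] states that, for $\varepsilon N\ge8$, some set of the class of probability greater than $\varepsilon$ misses the sample with probability at most $2s\,2^{-\varepsilon N/2}$. Take for $\varepsilon$ the right-hand side of (3). ∎

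For $\ell\ge0$ and bounded $h$ define the tail mean
$$m_\ell(h)=\max\{\mathbb E[f\mathcal Z(h)]:\ 0\le f\le e^\ell,\ \mathbb Ef=1\}.$$
Then $m_\ell(h)\ge Y_T^*$ and
$$p(m_\ell(h),h)\le e^{-\ell},\tag{4}$$
since otherwise the normalised indicator of $\{\mathcal Z(h)>m_\ell(h)\}$ would give a value above the maximum.

Let $\mathcal A$ be the space of all bounded integrands. Let $\mathcal A^\square$ consist of the bounded Markovian integrands that are constant on each cube $T^{-2}(k+[0,1)^d)$, $k\in\mathbb Z^d$. Those that vanish outside $[-T,T)^d$ form the *grid space* $\mathcal H^\square$, of dimension at most $dT(2T^3)^d$. Setting $h\in\mathcal A^\square$ to zero outside this box changes $\mathcal Z(h)$ with probability at most $2dTe^{-T^2/2}$.

Put $\zeta_j=\sqrt T(W_{t_{j+1}}-W_{t_j})$, and let $\mathrm{Ent}$ denote entropy relative to the standard Gaussian law.

**Lemma 2.2** *Let $\mathcal B=\mathcal A$ or $\mathcal B=\mathcal A^\square$. Enlarge the filtration to $(\mathcal G_t)$ by revealing independent uniform variables at the dates $t_j$. There are a $\mathcal G$-stopping time $t_J$ and $\mathcal G_{t_{j+1}}$-measurable vectors $\xi_j=\zeta_j+e_j$, with $e_j=0$ for $j\ge J$, such that the conditional laws $\mu_j$ of $\xi_j$ given $\mathcal G_{t_j}$ are centred and*
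$$\tfrac12\,\mathbb E\sum_j|e_j|^2\le\mathbb E\sum_j\mathrm{Ent}(\mu_j)\le\ell+1,\tag{5}$$
$$\Big|\inf_{\mathcal B}m_\ell-\mathbb E\,g(t_J,W_{t_J}+\bar e)\Big|\le\frac{2L\sqrt d}{T},\qquad \bar e=T^{-1/2}\sum_je_j.\tag{6}$$
*If $\mathcal B=\mathcal A$, then in addition, for all Borel sets $B_k\subset(\mathbb R^d)^k$,*
$$\mathbb P\big((\xi_j)_{j<J}\in B_J\big)\le e^\ell\,\mathbb P\big((\zeta_j)_{j<k}\in B_k\text{ for some }k\big).\tag{7}$$

**Proof.** We have $m_\ell(h)=\max_q\mathbb E\sum_jq_j(Z_j-M_j(h))$, where $q_0,\dots,q_T$ are nonnegative functions of $\zeta$ with $\sum q_j\le e^\ell$ and $\mathbb E\sum q_j=1$. These $q$ form a convex weak\* compact set, and the expression is affine and continuous in each argument. The minimax theorem [19] gives a $q$ with
$$\inf_{\mathcal B}m_\ell=\mathbb E\sum_jq_jZ_j,\qquad \mathbb E\sum_jq_jM_j(h)=0\quad(h\in\mathcal B).\tag{8}$$
Define a law $\Pi$ of $(\zeta,J)$ by $\Pi(\zeta\in B,J=j)=\mathbb E[q_j1_B(\zeta)]$.

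Let $r_j$ and $r_j^+$ be the conditional expectations of $\sum_{i>j}q_i$ and $\sum_{i\ge j}q_i$ given $(\zeta_i)_{i<j}$. Under $\Pi$, given this past and $J>j$, the law of $\zeta_j$ has density $r^+_{j+1}/r_j$ with respect to the Gaussian law. Put $\Phi(x)=x\log x$. Since $r_0^+=1$, $r_T=0$ and $\Phi'\le1+\ell$ on $(0,e^\ell]$, the expected sum over $j<J$ of the entropies of these laws is
$$\sum_{j<T}\mathbb E[\Phi(r^+_{j+1})-\Phi(r_j)]=\sum_{j\le T}\mathbb E[\Phi(r_j^+)-\Phi(r_j)]\le(1+\ell)\sum_j\mathbb Eq_j=1+\ell .$$

Define the state $s_j$ as $(\zeta_i)_{i<j}$ if $\mathcal B=\mathcal A$, and as the lower corner of the cube containing $W_{t_j}$ if $\mathcal B=\mathcal A^\square$. Construct a chain as follows. In state $s$ at date $j$, stop with probability $\Pi(J=j\mid s_j=s,J\ge j)$. Otherwise draw $\xi_j$ and the next state from the $\Pi$-law of $(\zeta_j,s_{j+1})$ given $s_j=s$ and $J>j$.

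By induction, the state has the same law as under $\Pi$ on $\{J=j\}$ and on $\{J>j\}$. The laws $\mu_j$ are centred by (8). They are mixtures of the conditional laws considered above, so convexity of entropy gives the second inequality in (5).

Talagrand's inequality [20] says that a law $\mu$ can be coupled to the standard Gaussian law with mean square distance at most $2\,\mathrm{Ent}(\mu)$. Use the uniform variables to run the chain with $\xi_j$ optimally coupled to $\zeta_j$. The couplings can be chosen measurably [21, Corollary 5.22]. This gives the first inequality in (5).

Finally, $W_{t_J}+\bar e=T^{-1/2}\sum_{j<J}\xi_j$. If $\mathcal B=\mathcal A$, the stopped sequence has its $\Pi$-law. This proves (6) with zero error, and also (7), because the law of $\zeta$ under $\Pi$ has density at most $e^\ell$. If $\mathcal B=\mathcal A^\square$, each step and the final rounding contribute a position error of at most $\sqrt d\,T^{-2}$, which gives (6). ∎

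**Proposition 2.3** *For all $\ell\ge0$,*
$$\inf_{\mathcal A^\square}m_\ell\le Y_T^*+L\sqrt{2(\ell+1)/T}+2L\sqrt d/T .$$
*Moreover $\inf_{\mathcal H^\square}\Delta=O(T^{-1/2})$.*

**Proof.** The $e_j$ are martingale differences, so $\mathbb E|\bar e|^2\le2(\ell+1)/T$. Also $\mathbb Eg(t_J,W_{t_J})\le Y_T^*$. Now apply (6).

For the second claim take $\ell=\log2$ and $f=1+1_B-\mathbb P(B)$, where $B=\{\mathcal Z(h)>\mathbb E\mathcal Z(h)\}$. This gives
$$m_\ell(h)\ge\mathbb E\mathcal Z(h)+\tfrac12\mathbb E|\mathcal Z(h)-\mathbb E\mathcal Z(h)|,$$
whence $\mathbb E|\mathcal Z(h)-Y_T^*|\le2(m_\ell(h)-Y_T^*)$. Choose $h\in\mathcal A^\square$ within $1/T$ of the infimum and set it to zero outside the box. ∎

## 3 Convergence analysis for a growing number of paths

We make two assumptions on the continuous-time problem.

**(A1)** The optimal stopping time $\tau^*$ is almost surely unique.

**(A2)** Almost surely, $\nabla_xg$ exists and is continuous in a relative neighbourhood of $(\tau^*,W_{\tau^*})$.

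Let $G=\nabla_xg(\tau^*,W_{\tau^*})$. Define a matrix process $\Gamma$ and a random variable $Q$ by
$$G_t:=\mathbb E[G\mid\mathcal F_t]=\mathbb EG+\int_0^t\Gamma_s\,dW_s,\qquad Q=\int_0^1|\Gamma_t|^2dt .$$
Matrices carry the Frobenius norm and inner product. By Lemma A.1, $\Gamma$ is the Hessian of the value function before $\tau^*$, and it vanishes afterwards. Our constants are
$$\Lambda_0=\sup\Big\{\mathbb E\int_0^1|\Gamma_t|v_t\,dt:\ v\ge0\text{ predictable},\ \int_0^1v_t^2dt\le1\text{ a.s.}\Big\},\tag{9}$$
$$\Lambda_1=\mathbb E\sqrt Q,\qquad\Lambda_2=\sqrt{\mathbb EQ}=\big(\mathbb E|G-\mathbb EG|^2\big)^{1/2}.$$
Clearly $\Lambda_0\le\Lambda_1\le\Lambda_2\le L$, and all three are positive unless $G$ is constant.

From now on $T\to\infty$, possibly along a subsequence, and $N$ and $\mathcal H$ depend on $T$. We assume that
$$KT\le N^\vartheta\quad\text{for a fixed }\vartheta\in(0,1)\text{ and all large }T.\tag{10}$$
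The basis functions need not be smooth, bounded or integrable. The proofs of the next three results are given in the Appendix.

**Theorem 3.1** *Assume (A1), (A2), (10) and $\kappa\to0$. For every $\delta>0$ the following bounds hold with probability tending to one.*

*(i) For any choice of the spaces $\mathcal H$,*
$$\hat Y\ge Y^*+\big(\sqrt{1-\vartheta}\,\Lambda_0-\delta\big)\sqrt\kappa .$$

*(ii) There are bounded integrands $h^\circ$, depending only on $g$, $T$ and $N$, such that if $h^\circ\in\mathcal H$, then*
$$\hat Y\le Y^*+(\Lambda_0+\delta)\sqrt\kappa .$$

*In particular, if $h^\circ\in\mathcal H$ and $\log(KT)=o(\log N)$, then $(\hat Y-Y^*)/\sqrt\kappa\to\Lambda_0$ in probability.*

For Markovian bases the lower bound improves, and we can also control the selected martingale.

**Theorem 3.2** *Assume (A1), (A2), (10) and $\kappa\to0$. Let $\mathcal H$ consist of Markovian integrands and contain $\mathcal H^\square$. For every $\delta>0$, with probability tending to one,*
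$$\sqrt{1-\vartheta}\,\Lambda_1-\delta\le\frac{\hat Y-Y^*}{\sqrt\kappa}\le\Lambda_2+\delta,\tag{11}$$
$$\mathbb E\Big(\sqrt{(1-\vartheta)Q}-\Lambda_2\Big)^+-\delta\le\frac{\Delta(\hat h)}{\sqrt\kappa}\le2\Lambda_2+\delta .\tag{12}$$
*The first inequality in (11) does not require $\mathcal H\supset\mathcal H^\square$.*

The expectation in (12) is positive for small $\vartheta$ if $Q$ is not constant. It is positive for every $\vartheta<1$ if $Q$ is unbounded. In these cases Proposition 2.3 gives a $c>0$ such that, with probability tending to one,
$$\Delta(\hat h)\ge c\sqrt{\log N}\ \inf_{h\in\mathcal H}\Delta(h).\tag{13}$$

**Corollary 3.3** *Assume (A1), (A2), (10) and $\Lambda_2>0$.*

*(i) If $\mathcal H\supset\mathcal H^\square$, then $\hat Y\to Y^*$ in probability if and only if $\log N=o(T)$. The condition is necessary for every choice of $\mathcal H$.*

*(ii) If the expectation in (12) is positive, there is a $\kappa_0>0$ with the following property. For Markovian spaces $\mathcal H\supset\mathcal H^\square$, the error $\Delta(\hat h)$ does not tend to zero in probability when $\kappa$ has a limit in $(0,\kappa_0]$.*

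**Remark 3.4** *The constant $\Lambda_0$ can be computed by backward induction. Restrict (9) to controls that are constant on $n$ equal intervals, and put $\gamma_i=n\,\mathbb E[\int_{i/n}^{(i+1)/n}|\Gamma_t|dt\mid\mathcal F_{i/n}]$. By the Cauchy–Schwarz inequality, the value at time $i/n$ with remaining budget $y$ is $\sqrt y\,w_i$, where*
$$w_n=0,\qquad w_i=\big(\gamma_i^2/n+\mathbb E[w_{i+1}\mid\mathcal F_{i/n}]^2\big)^{1/2}.$$
*Replacing a control by its average over the preceding interval respects the budget and converges in $L^2$. Hence $w_0\to\Lambda_0$ as $n\to\infty$.*

### 3.1 Discussion of conditions

Assumption (A2) allows kinks in the payoff, provided exercise does not occur on them. Condition (10) excludes overfitting. It is compatible with $\mathcal H=\mathcal H^\square$ and $N$ polynomial in $T$.

The results do not contradict [3, Theorem 3.1], which assumes that a surely optimal martingale lies in the closed span of the basis. The martingales (1) cannot offset fluctuations of the realised variance. These have size $T^{-1/2}$ on a typical path and size $\sqrt\kappa$ on the extreme paths that determine (2). Our lower bounds do not apply to bases with terms that are nonlinear in the current increment.

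Three limitations should be noted. The integrand $h^\circ$ comes from a minimax argument and is not explicit. For Markovian bases we obtain the exact order but only the bracket (11) for the constant. Finally, (12) bounds from below the sum of the absolute bias and the standard deviation of $\mathcal Z(\hat h)$, and does not separate the two.

## 4 Example: the American put

Let $d=1$, $r,\sigma>0$, and
$$S_t=S_0e^{\sigma W_t+(r-\sigma^2/2)t},\qquad g(t,W_t)=e^{-rt}(1-S_t)^+ .$$
We use the following classical facts [15, Section 2.7]. The exercise region is $\{S_t\le s^*(t)\}$, where $s^*$ is continuous, nondecreasing and less than $1$ on $[0,1)$. The compensator of the Snell envelope is $r\int_0^te^{-rs}1_{\{S_s\le s^*(s)\}}ds$.

Suppose that $S_0>s^*(0)$. After reaching the boundary, $S$ immediately falls below it, so the compensator starts to increase at once. This gives (A1). Since $S_{\tau^*}\ne1$ almost surely, (A2) holds, and
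$$\Lambda_2^2=\sigma^2\operatorname{Var}\big(e^{-r\tau^*}S_{\tau^*}1_{\{S_{\tau^*}<1\}}\big).$$

**Proposition 4.1** *For the put, $Q$ is unbounded and $0<\Lambda_0<\Lambda_1<\Lambda_2$.*

**Proof.** Let $V(t,x)$ be the value function, and let $x^\circ$ be the value of $W_1$ for which $S_1=1$. The early exercise premium at time $t$ is at most $r(1-t)$. Hence, locally uniformly as $\varepsilon\to0$,
$$\varepsilon^{-1}V(1-\varepsilon^2s,x^\circ+\varepsilon y)\to\sigma e^{-r}\,\mathbb E(-y-W_s)^+ .$$
On compact subsets of $\{s>0,y>0\}$ these functions solve the heat equation for small $\varepsilon$, so their derivatives converge too. Thus $V_{xx}(t,x)\ge c(1-t)^{-1/2}$ for $t$ near $1$ in the band $1\le(x-x^\circ)/\sqrt{1-t}\le2$. With positive probability, $W$ is in this band and unexercised at a fixed time near $1$, and stays in it until any prescribed later time $t<1$. So $Q$ is unbounded. This gives $\Lambda_0>0$ and $\Lambda_1<\Lambda_2$.

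On the half-line of continuation, $V(t,\cdot)$ is analytic, positive and tends to zero. Hence $\Gamma_t\neq0$ almost surely on $\{0<t<\tau^*\}$. The supremum in (9) is attained, by weak compactness. If $\Lambda_0=\Lambda_1$, the maximiser equals $|\Gamma|/\sqrt Q$, and then $Q1_{\{t<\tau^*\}}$ is $\mathcal F_t$-measurable for almost every $t$. Letting $t\downarrow0$, Blumenthal's law makes $Q$ constant, a contradiction. ∎

For the put, therefore, (13) and both parts of Corollary 3.3 hold for every $\vartheta<1$. Moreover, when $\kappa\to0$ and $\log(KT)=o(\log N)$, every Markovian basis has a strictly larger first-order bias than the best path-dependent basis, although the stopping problem is Markovian.

## A The continuous-time problem

We recall some standard facts; see [15, Appendix D] for the martingale theory. The value function $V$ is continuous. In $\{V>g,\ t>0\}$ it is smooth and solves the backward heat equation. We have $V(t,W_t)=Y^*+M_t^*-A_t$, with $M^*$ a martingale and $A$ continuous and nondecreasing. The first time at which $V=g$ and the time $\inf\{t:A_t>0\}\wedge1$ are both optimal. By (A1), both equal $\tau^*$.

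**Lemma A.1** *(i) For $0<t<\tau^*$ we have $G_t=\nabla V(t,W_t)$ and $\Gamma_t=D^2V(t,W_t)$. In particular $\Gamma$ is symmetric, and $V(t\wedge\tau^*,W_{t\wedge\tau^*})=Y^*+\int_0^{t\wedge\tau^*}G_s\cdot dW_s$.*

*(ii) If $\tau_n$ are stopping times, possibly with independent randomisation, and $\mathbb Eg(\tau_n,W_{\tau_n})\to Y^*$, then $\tau_n\to\tau^*$ in probability.*

**Proof.** (i) On $\{t<\tau^*\}$ we have $V(t,W_t+y)\ge\mathbb E[g(\tau^*,W_{\tau^*}+y)\mid\mathcal F_t]$, with equality at $y=0$. Differentiating at $0$ in opposite directions, by dominated convergence, gives the formula for $G_t$. The rest is Itô's formula.

(ii) The continuous process $\pi_t=(V-g)(t,W_t)+A_t$ is nonnegative, and $\tau^*$ is its only zero. So $\inf_{|t-\tau^*|\ge\delta}\pi_t>0$ almost surely for each $\delta>0$. On the other hand, $\mathbb E\pi_{\tau_n}=Y^*-\mathbb Eg(\tau_n,W_{\tau_n})\to0$. ∎

In the estimates below, $N\ge T$ and $\kappa\to0$. In particular $T^{-1/2}=o(\sqrt\kappa)$.

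## B Upper bounds

**Proposition B.1** *For $\ell=\log(N\log N)$,*
$$\inf_{\mathcal A}m_\ell\le Y^*+(\Lambda_0+o(1))\sqrt\kappa,\qquad\inf_{\mathcal A^\square}m_\ell\le Y^*+(\Lambda_2+o(1))\sqrt\kappa .$$

**Proof.** Take the objects of Lemma 2.2. By (5), $\|\bar e\|_2=O(\sqrt\kappa)$. Since $m_\ell\ge Y_T^*$, (6) and Lemma A.1(ii) give $t_J\to\tau^*$ in probability. By (A2),
$$|g(t_J,W_{t_J}+\bar e)-g(t_J,W_{t_J})-G\cdot\bar e|\le\varepsilon_T|\bar e|,$$
where $0\le\varepsilon_T\le2L$ and $\varepsilon_T\to0$ in probability. The Cauchy–Schwarz inequality yields
$$\inf_{\mathcal B}m_\ell\le Y^*+\mathbb E[G\cdot\bar e]+o(\sqrt\kappa).$$

For $t\in(t_j,t_{j+1}]$ let $u^T_t$ be the symmetric part of $\kappa^{-1/2}\mathbb E[e_j\zeta_j^\top\mid\mathcal G_{t_j}]$. By Bessel's inequality and (5), $u^T$ is bounded in $L^2(dt\otimes\mathbb P)$. The step process with values $\bar\Gamma_j=T\,\mathbb E[\int_{t_j}^{t_{j+1}}\Gamma_tdt\mid\mathcal F_{t_j}]$ converges to $\Gamma$ in $L^2$. Hence $\mathbb EG+T^{-1/2}\sum_j\bar\Gamma_j\zeta_j\to G$ in $L^2$, and orthogonality of martingale differences gives
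$$\kappa^{-1/2}\mathbb E[G\cdot\bar e]=\mathbb E\int_0^1\langle\Gamma_t,u_t^T\rangle dt+o(1).$$
The processes $\mathbb E[u^T_t\mid\mathcal F_1]$ are $\mathcal F$-predictable. Let $u$ be any of their weak limit points in $L^2$. It suffices to prove that $\int|u|^2dt\le1$ almost surely if $\mathcal B=\mathcal A$, and that $\mathbb E\int|u|^2dt\le1$ if $\mathcal B=\mathcal A^\square$.

For a symmetric matrix $f$ put $\chi_f(x)=x^\top fx-\operatorname{tr}f$. Uniformly for bounded $f$,
$$\log\mathbb E\exp\big(\sqrt\kappa\,\chi_f(\zeta_0)\big)=\kappa|f|^2+O(\kappa^{3/2}).\tag{14}$$
We shall also use the identity
$$\chi_f(\xi_j)=\chi_f(\zeta_j)+2e_j^\top f\zeta_j+e_j^\top fe_j.\tag{15}$$

*The case $\mathcal B=\mathcal A$.* Let $f(t)$ be deterministic, continuous and symmetric, with $\int|f|^2dt\le1$. Put $f_j=f(t_j)$ and fix $\delta>0$. By (14) and Doob's inequality,
$$\mathbb P\Big(\max_k\sum_{j<k}\chi_{f_j}(\zeta_j)>2(1+\delta)T\sqrt\kappa\Big)\le N^{-1-2\delta+o(1)}=o(e^{-\ell}).$$
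By (7), $\sum_{j<J}\chi_{f_j}(\xi_j)\le2(1+\delta)T\sqrt\kappa$ with probability tending to one.

Now sum (15) over $j<J$. The first and third terms contribute $O_{\mathbb P}(\sqrt T)$ and $O_{\mathbb P}(\log N)$. Both are negligible compared with $T\sqrt\kappa=\sqrt{T\log N}$.

The sum $\sum e_j^\top f_j\zeta_j$ differs from its compensator by $o_{\mathbb P}(T\sqrt\kappa)$. Indeed, the part with $|\zeta_j|\le T^{1/4}$ gives a martingale of variance $O(\sqrt T\log N)$. The remaining part is $o(T\sqrt\kappa)$ in $L^1$, by (5) and the Cauchy–Schwarz inequality. The compensator equals $T\sqrt\kappa\,(\int\langle f,u^T\rangle dt+o_{\mathbb P}(1))$.

Thus $(\int\langle f,u^T\rangle dt-1)^+\to0$ in probability. Being bounded in $L^2$, it also tends to zero in $L^1$. Conditioning on $\mathcal F_1$ and passing to the weak limit gives $\int\langle f,u\rangle dt\le1$ almost surely. A countable dense set of functions $f$ gives $\int|u|^2dt\le1$.

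*The case $\mathcal B=\mathcal A^\square$.* Let $f$ be bounded, symmetric and $\mathcal F$-predictable, and form $f_j$ from $f$ as $\bar\Gamma_j$ was formed from $\Gamma$. The variational inequality for entropy and (14) give
$$\sqrt\kappa\,\mathbb E[\chi_{f_j}(\xi_j)\mid\mathcal G_{t_j}]\le\mathrm{Ent}(\mu_j)+\kappa|f_j|^2+O(\kappa^{3/2}).$$
Sum over $j$, take expectations and divide by $T\kappa=\log N$. By (5) and (15), we obtain in the limit
$$2\,\mathbb E\int\langle f,u\rangle dt\le1+\mathbb E\int|f|^2dt .$$
Letting $f\to u$ in $L^2$ finishes the proof. ∎

Let $h^\circ\in\mathcal A$ be within $1/T$ of the infimum. By (4) and Lemma 2.1, $h^\circ\in\mathcal H$ implies $\mathbb P(\hat Y>m_\ell(h^\circ))\le1/\log N$. This proves Theorem 3.1(ii). The same argument in $\mathcal A^\square$ proves the upper bound in (11), because cutting off outside the box adds only $2dTe^{-T^2/2}=o(1/N)$ to the probability in (4).

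## C Proof of Theorem 3.1(i)

Call a deterministic pair $(a,h)$ *admissible* if
$$0\le a\le1,\qquad p(a,h)\le C_0\,\frac{N^{\vartheta-1}\log N}{T},\tag{16}$$
and put $b=(a-Y^*)/\sqrt\kappa$. By (3) and (10), the absolute constant $C_0$ can be chosen so that $(\hat Y,\hat h)$ is admissible with probability at least $1-1/N$. It is therefore enough to prove the lower bound for every sequence of admissible pairs. Fix such a sequence.

Let $u$ be a bounded predictable process of symmetric matrices with $\int_0^1|u_t|^2dt\le\beta$, for a constant $\beta<1-\vartheta$. Fix $\beta'\in(\beta,1-\vartheta)$.

*Step 1: changing the volatility.* Let $\bar u_j$ be the average of $u$ over $[t_{j-1},t_j]$, with $\bar u_0=0$. For large $T$ put
$$\xi_j=(I+\sqrt\kappa\,\bar u_j)\zeta_j,\qquad\lambda_k=\sum_{j<k}\Big(\frac{|\xi_j|^2-|\zeta_j|^2}{2}-\log\det(I+\sqrt\kappa\,\bar u_j)\Big).$$
We modify this rule by setting $\bar u_j=0$ from the first index at which $\lambda_j>\beta'\log N$.

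The $j$th summand has conditional mean $\kappa|\bar u_j|^2+O(\kappa^{3/2})$ and conditional variance $O(\kappa)$. So the compensator of $\lambda$ is at most $(\beta+o(1))\log N$, and its martingale part has variance $O(\log N)$. By Doob's inequality, the modification occurs with probability tending to zero.

Each summand is at most $C\sqrt\kappa(1+|\zeta_j|^2)$. Outside an event of probability $1/T$ we have $\max_j|\zeta_j|^2\le C\log T$, and hence $\lambda_T\le(\beta'+o(1))\log N$.

Let $D^T$ be the integral of the step process $(\bar u_j)$ against $W$, and put
$$X=W+\sqrt\kappa\,D^T,\qquad D_t=\int_0^tu_s\,dW_s .$$
The normalised increments of $X$ are the $\xi_j$, and $\mathbb E\sup_t|D^T_t-D_t|^2\to0$.

*Step 2: applying $h$ to the new path.* Successive conditioning shows that $\mathbb E[e^{-\lambda_T};\xi\in B]=\mathbb P(\zeta\in B)$ for Borel sets $B$. Call it a failure if $\mathcal Z(h)$, evaluated on $X$, exceeds $a$. Its probability is at most
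$$N^{\beta'+o(1)}p(a,h)+1/T=O(1/T).$$

Let $R_t=a+\int_0^th(X)\cdot dX$, with the integrand held constant between dates, stopped on reaching $-1$. Given $\mathcal F_{t_j}$, its increment on $[t_j,t_{j+1}]$ is a stopped multiple of a Brownian motion. Since $R$ is also bounded below, it is a true martingale.

If $R$ reaches $-1$, then by symmetry the unstopped process is negative at the next date with conditional probability at least $1/2$. This is a failure, because $g\ge0$. So the event $F$ that a failure occurs or $R$ reaches $-1$ has probability $O(1/T)$.

Let $\bar\tau$ be $\tau^*$ rounded up to a date. Then
$$R_{\bar\tau}\ge g(\bar\tau,X_{\bar\tau})-2\cdot1_F .$$
Replacing $\bar\tau$ by $\tau^*$ in $g$ costs $O(T^{-1/2})$ in $L^1$. Conditioning on $\mathcal F_{\tau^*}$ and using (A2), we get
$$\kappa^{-1/2}\big(R_{\tau^*}-g(\tau^*,W_{\tau^*})\big)\ge G\cdot D_{\tau^*}-o_{L^1}(1).$$

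*Step 3: the first-order term.* Itô's product rule gives
$$G\cdot D_{\tau^*}=\int_0^{\tau^*}(\Gamma_sD_s+u_sG_s)\cdot dW_s+\int_0^1\langle\Gamma_s,u_s\rangle ds .$$
The stochastic integral, as a process, is dominated by $L\sup|D|+\sqrt Q$ and so is a martingale. Therefore
$$U^u_t=\frac{R_{t\wedge\tau^*}-V(t\wedge\tau^*,W_{t\wedge\tau^*})}{\sqrt\kappa}-\int_0^{t\wedge\tau^*}(\Gamma_sD_s+u_sG_s)\cdot dW_s\tag{17}$$
is a continuous martingale with
$$U_0^u=b,\qquad U_1^u\ge\int_0^1\langle\Gamma_s,u_s\rangle ds-o_{L^1}(1).\tag{18}$$
Taking expectations gives $\liminf b\ge\mathbb E\int\langle\Gamma,u\rangle ds$. For a control $v$ in (9), choose $u=\sqrt\beta\,(v\wedge n)\,\Gamma/|\Gamma|$, with $0/0=0$. Letting $n\to\infty$ and $\beta\uparrow1-\vartheta$, and maximising over $v$, yields
$$\liminf b\ge\sqrt{1-\vartheta}\,\Lambda_0.\tag{19}$$
This completes the proof of Theorem 3.1. ∎

## D Proof of Theorem 3.2

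We keep the notation of Appendix C. Consider admissible pairs with $h$ Markovian and $b$ bounded. By (18), the martingales $U^u$ are bounded in $L^1$, so their quadratic variations are bounded in probability. Write $U^u_t=b+\int_0^tn_s^u\cdot dW_s$.

The next lemma expresses that a Markovian integrand cannot react, on average, to a small change of volatility.

**Lemma D.1** *Let $f$ be deterministic, continuous and symmetric, with $\int|f|^2dt<1-\vartheta$. Then*
$$\sup_{t\le1}\Big|\int_0^t(n_s^f-n_s^0)\,ds\Big|\to0\quad\text{in probability}.$$

**Proof.** We may ignore the modification in Step 1 and the stopping at $-1$, since their probabilities tend to zero. Then $X$ is Gaussian with independent increments.

Put $\eta_j(x)=\kappa^{-1/2}(h_j(x)-\nabla V(t_j,x))$, reading $\nabla V$ as zero outside $\{V>g,\ t>0\}$. Fix $s>0$ and let $t_j<s\le t_{j+1}$. We have $X_{t_j}-W_s=\sqrt\kappa D_s+o_{\mathbb P}(\sqrt\kappa)$. On $\{s<\tau^*\}$, Lemma A.1 and Taylor's formula give
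$$\nabla V(t_j,X_{t_j})=G_s+\sqrt\kappa\,\Gamma_sD_s+o_{\mathbb P}(\sqrt\kappa).$$
Substituting in (17), we obtain on the same event
$$n_s^f=(I+\sqrt\kappa\,\bar f_j)\eta_j(X_{t_j})+o_{\mathbb P}(1),\qquad n_s^0=\eta_j(W_{t_j})+o_{\mathbb P}(1).\tag{20}$$
Both integrands vanish after $\tau^*$.

For $y>0$ choose a continuous, compactly supported $\psi:\mathbb R^d\to\mathbb R^d$ with $|x-\psi(x)|\le|x|^2/y$. Replacing $n^f,n^0$ by $\psi(n^f),\psi(n^0)$ changes the integral by at most $y^{-1}\int(|n^f|^2+|n^0|^2)ds$. For large $y$ this is small in probability, uniformly in $T$. By (20) and the uniform continuity and compact support of $\psi$, it remains to show that $\sup_t|\int_0^t\delta_sds|\to0$ in probability, where
$$\delta_s=\psi(\eta_j(X_{t_j}))-\psi(\eta_j(W_{t_j})).$$

For fixed $r<s$, the conditional laws of $X_{t_j}$ and $W_{t_j}$ given $\mathcal F_r$ are Gaussian. Their means tend to $W_r$ and their covariances to $(s-r)I$. Their total variation distance therefore tends to zero in probability, and so does $\mathbb E[\delta_s\mid\mathcal F_r]$. By bounded convergence,
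$$\mathbb E\Big|\int_0^t\delta_sds\Big|^2=2\iint_{r<s<t}\mathbb E\big[\delta_r\cdot\mathbb E[\delta_s\mid\mathcal F_r]\big]\,dr\,ds\to0 .$$
The integrals are uniformly Lipschitz in $t$, so their supremum tends to zero in probability. ∎

**Lemma D.2** *For every $c\in\mathbb R$,*
$$\liminf\mathbb E(U_1^0-c)^+\ge\mathbb E\big(\sqrt{(1-\vartheta)Q}-c\big)^+ .$$

**Proof.** Take $f^1,\dots,f^m$ as in Lemma D.1 and put $\Xi_k=\int_0^1\langle\Gamma,f^k\rangle ds$. Partition $\{\max_k\Xi_k>c\}$ into events $B_k$ on which $\Xi_k$ is maximal. Let $O^k=U^{f^k}-U^0$ and, for $y>0$,
$$\nu=\inf\{t:\max_k|O^k_t|\ge y\}\wedge1 .$$
Doob's inequality gives $\mathbb P(\nu<1)\le C/y$, with $C$ independent of $T$ and $y$.

We claim that the bounded variables $O^k_\nu$ tend to zero weakly in $L^2$. They are centred, and for every bounded elementary predictable $\phi$,
$$\mathbb E\Big[O_\nu^k\int_0^1\phi\cdot dW\Big]=\mathbb E\int_0^\nu\phi\cdot(n^{f^k}-n^0)\,ds .$$
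The last integral tends to zero in probability by Lemma D.1. It is bounded in $L^2$, because $\mathbb E\int_0^\nu|n^{f^k}-n^0|^2ds\le y^2$. The claim follows from the martingale representation theorem.

Jensen's inequality, the claim and (18) now give
$$\begin{aligned}\mathbb E(U_1^0-c)^+&\ge\sum_k\mathbb E[U_\nu^0-c;B_k]=\sum_k\mathbb E[U_\nu^{f^k}-c;B_k]+o(1)\\&\ge\sum_k\mathbb E\big[\mathbb E[\Xi_k\mid\mathcal F_\nu]-c;B_k\big]-o(1).\end{aligned}$$
Furthermore
$$\mathbb E\big|\mathbb E[\Xi_k\mid\mathcal F_\nu]-\Xi_k\big|\le2\,\mathbb E[|\Xi_k|;\nu<1]\le2\Lambda_2\sqrt{C/y}.$$
Letting $y\to\infty$ shows that the lower limit is at least $\mathbb E(\max_k\Xi_k-c)^+$. Along a dense sequence of functions $f^k$, this maximum increases to $\sqrt{(1-\vartheta)Q}$. ∎

By (18) with $u=0$, we have $b=\mathbb E(U_1^0)^+-o(1)$. Lemma D.2 with $c=0$ gives $\liminf b\ge\sqrt{1-\vartheta}\,\Lambda_1$. Boundedness of $b$ is no restriction here: by (19) we can pass to a bounded subsequence attaining the lower limit, unless that limit is $+\infty$. Together with Appendix B, this proves (11).

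For (12) it now suffices to consider admissible pairs with $\limsup b\le\Lambda_2$. Take $u=0$, so that $X=W$, and put
$$\bar U=\kappa^{-1/2}\big(R_{\bar\tau}-g(\bar\tau,W_{\bar\tau})\big).$$
Then $\mathbb E[\bar U\mid\mathcal F_{\tau^*}]=U_1^0+o_{L^1}(1)$. On $F$ we have $\bar U\ge-2\kappa^{-1/2}$, and $\kappa^{-1/2}\mathbb P(F)\to0$. Outside $F$,
$$\bar U\ge0,\qquad\sqrt\kappa\,(b-\bar U)\le\mathcal Z(h)-Y^*\le\sqrt\kappa\,b\le1 .$$
It follows that $\Delta(h)/\sqrt\kappa\le|b|+b+o(1)$, which gives the upper bound in (12). It also follows, by Jensen's inequality and $\mathbb EU_1^0=b$, that
$$\frac{\Delta(h)}{\sqrt\kappa}\ge\mathbb E(b-\bar U)^+-o(1)\ge\mathbb E(b-U_1^0)^+-o(1)=\mathbb E(U_1^0-b)^+-o(1).$$
Lemma D.2 with $c=\Lambda_2$ gives the lower bound in (12). ∎

## E Proof of Corollary 3.3

(i) Sufficiency follows from Theorem 3.1(i) and the upper bound in (11), whose proof used only $\mathcal H\supset\mathcal H^\square$.

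For necessity, suppose that $\hat Y\to Y^*$ in probability along a subsequence on which $\kappa$ is bounded away from zero. By Lemma 2.1 there are deterministic pairs satisfying (16) with $a\to Y^*$. Choose integers $N'$ with $T\le N'\le N$ such that $\kappa'=\log N'/T$ tends to zero so slowly that $a-Y^*=o(\sqrt{\kappa'})$. The function $x^{\vartheta-1}\log x$ is eventually decreasing, so the pairs also satisfy (16) with $N'$ in place of $N$. This contradicts (19), because $\Lambda_0>0$.

(ii) Otherwise there are sequences of problems in which $\Delta(\hat h)\to0$ in probability and $\kappa$ has an arbitrarily small positive limit. A diagonal choice gives one sequence with $T\to\infty$, $\kappa\to0$ and $\mathbb P(\Delta(\hat h)>\kappa)\to0$. This contradicts (12). ∎
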